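# A power law for coherent equalization of large random passive quantum channels in uniform thermal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a typical completely passive quantum channel can be equalized. The channel has a Haar-distributed unitary realization with $m$ internal modes and $N$ ports. The signal enters through $n$ ports, and $n_y$ outputs reach the equalizer. The signal modes share one intensity, and the environment modes share another. When $N\to\infty$ with $m/N\to\mu>0$, $n/N\to\alpha$, $n_y/N\to\beta$ and $0<\alpha<\beta<1$, we determine the limit of the optimal error of causal passive equalizers. It is strictly larger than the limit of the known semidefinite lower bound. If the environment is not in the vacuum state, the limiting improvement over the trivial equalizer decays as $\mu^{-\beta/(\beta-\alpha)}$ for large $\mu$, with an explicit constant. In the same limit, a delay of order $\mu$ is necessary and sufficient to attain the lower bound. For square lossy channels of any finite size, we find the exact probability that some improvement is possible without delay.

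*Key words:* Coherent equalization, linear quantum systems, random matrices, free probability, performance limitations

## 1 Introduction

A coherent equalizer is a quantum system attached to the output of a quantum communication channel in order to restore the input field. Ugrinovskii and James [1,2] measure its quality by the power spectrum density $P_e$ of the error field. The optimal performance is

$$\gamma_0^2=\inf\sup_\omega\bar{\boldsymbol\sigma}(P_e(i\omega)),\tag{1}$$

where $\bar{\boldsymbol\sigma}$ is the largest eigenvalue and the infimum runs over physically realizable completely passive equalizers. For a signal of intensity $\sigma_u^2$, the trivial equalizer, which discards the channel output, has error $2+\sigma_u^2$.

Ugrinovskii and Xiao [3] bound (1) from above by solving a two-disk $H_\infty$ problem. They bound it from below by a semidefinite program that treats each frequency separately. We denote the best lower bound of this kind by $\nu^2$. For the single-cavity channel in [3], the reported bounds differ by a few percent. This prompts the question: *what is the optimal error of a typical channel, and is it close to $\nu^2$?*

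The question has a precise meaning. A passive channel is described by a unitary matrix, so the channels of a given size carry a natural probability measure, the Haar measure.

Haar-distributed *static* channels are well studied, mainly with regard to capacity [4,5,6]. Causality plays no role there. Haar-distributed realizations with memory are a standard model of chaotic scattering [7].

The closest results on causal equalization are those of Hassibi, Erdogan and Kailath [8]. For a square classical channel, they showed that a scaled inverse is $H_\infty$-optimal in the minimum phase case, and that otherwise nothing can be gained without delay. For a channel with more outputs than inputs, performance depends on the least norm of a causal left inverse. We are not aware of an earlier evaluation of this norm for random channels with memory.

Our main contribution is this evaluation, under uniform intensities and in the many-port limit described in the abstract. We show that $\gamma_0^2$ converges to a constant determined by a recursion in two real variables. The limit of $\nu^2$ is strictly smaller and does not depend on $\mu$. If the environment has intensity $\sigma_w^2>0$, then

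$$2+\sigma_u^2-\lim_{N\to\infty}\gamma_0^2\ \sim\ \frac{(1+\sigma_u^2)^2}{\sigma_w^2}\,C\,\mu^{-\beta/(\beta-\alpha)}\qquad(\mu\to\infty),\tag{2}$$

with an explicit $C=C(\alpha,\beta)$. The exponent is the limiting ratio $n_y/(n_y-n)$ of collected outputs to redundant outputs, and it can be any number greater than one. We also show that a delay proportional to $\mu$ closes the limiting gap exactly. Saturation of $H_\infty$ performance at a finite delay is known in classical fixed-lag smoothing [9]; here we obtain its scale for a typical channel.

Section 2 sets up the problem and reduces it to an inequality for a Toeplitz operator. Section 3 solves an auxiliary problem in free probability. The main results are in Section 4. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Random passive channels

The channel has signal and environment inputs $u,w$ of dimensions $n,n_w$. It has collected and lost outputs $y,d$ of dimensions $n_y,n_d$. Here $n+n_w=n_y+n_d=N$.

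Fix $\kappa>0$ and a real $\Omega$. The cavity transfer function

$$\zeta=G_c(s)=\frac{s-\kappa+i\Omega}{s+\kappa+i\Omega}$$

maps the right half-plane onto the unit disk, and we write all transfer functions in the variable $\zeta$. Every stable paraunitary $G$ of McMillan degree $m$ has a realization

$$G_{jk}(\zeta)=D_{jk}+\zeta C_j(I_m-\zeta A)^{-1}B_k,\qquad U=\begin{bmatrix}A&B_1&B_2\\C_1&D_{11}&D_{12}\\C_2&D_{21}&D_{22}\end{bmatrix},\tag{3}$$

with $U$ unitary. Physically, $U$ is a static interferometer with $m$ outputs fed back through identical cavities.

**Definition 1.** A *random passive channel* is the system (3) with $U$ Haar distributed on the unitary group of order $m+N$.

Almost surely, the spectral radius of $A$ is less than one. We write $G_{11}(\zeta)=\sum_{k\ge0}M_k\zeta^k$.

### 2.2 The coherent equalization problem

**Assumption 1.** The signal and environment intensities are $\Sigma_u=\sigma_u^2I_n$ and $\Sigma_w=\sigma_w^2I_{n_w}$, with fixed $\sigma_u,\sigma_w\ge0$.

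Put $\varsigma=1+\sigma_u^2$. We allow an integer delay $L\ge0$, meaning that the equalizer output is compared with $G_c^Lu$. The problem in [1,2,3] has $L=0$.

Let $H_{11}$ be the block of the equalizer that maps $y$ to the estimate. Since $G_{12}G_{12}^\dagger=I-G_{11}G_{11}^\dagger$ on $|\zeta|=1$, the error formula in [3, Section 2.2] becomes

$$P_e=(\sigma_u^2-\sigma_w^2)FF^\dagger+\sigma_w^2H_{11}H_{11}^\dagger-\varsigma(F+F^\dagger)+(1+\varsigma)I,\qquad F=\zeta^{-L}H_{11}G_{11}.\tag{4}$$

The sum of the first two terms is positive semidefinite.

Every stable rational $H_{11}$ with $\|H_{11}\|_\infty<1$ extends to a physically realizable equalizer [2, Theorem 1]. By scaling, the optimal error $\gamma_L^2$ is therefore the infimum of $\sup_{|\zeta|=1}\bar{\boldsymbol\sigma}(P_e)$ over stable rational $H_{11}$ with $\|H_{11}\|_\infty\le1$.

The lower bound in [3, Theorem 3], optimized over frequency grids, is

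$$\nu^2=\sup_{|\zeta|=1}\ \min_{\|H_{11}\|\le1}\bar{\boldsymbol\sigma}(P_e),$$

where the minimum is over constant matrices. It does not depend on $L$, and $\nu\le\gamma_L$.

### 2.3 A Toeplitz formulation

We count discrete time backwards, so that index $j\ge0$ means $j$ steps before the present. For square summable $u=(u_j)_{j\ge0}$, let $(\mathscr Tu)_j=\sum_{k\ge0}M_ku_{j+k}$. Let $\delta_L$ be the largest $\delta\ge0$ such that

$$\|\mathscr Tu\|^2\ge\delta^2\sum_{j\ge L}\|u_j\|^2\quad\text{for all }u.\tag{5}$$

By Leech's theorem [10], (5) holds with $\delta>0$ if and only if some $K\in H_\infty$ satisfies $KG_{11}=\zeta^LI$ and $\|K\|_\infty\le1/\delta$.

Let $\delta_{\rm fr}$ be the minimum of $\|G_{11}(\zeta)v\|$ over $|\zeta|=1$ and unit vectors $v$. Define $\varphi(0)=1+\varsigma$ and

$$\varphi(\delta)=\min_{0\le t\le\delta}\Big[\big(\sigma_u^2+\sigma_w^2(\delta^{-2}-1)\big)t^2-2\varsigma t+1+\varsigma\Big],\qquad0<\delta\le1.\tag{6}$$

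This function is continuous and strictly decreasing. For small $\delta$,

$$1+\varsigma-\varphi(\delta)\sim\begin{cases}\varsigma^2\delta^2/\sigma_w^2,&\sigma_w>0,\\2\varsigma\delta,&\sigma_w=0.\end{cases}\tag{7}$$

The following preparatory lemma adapts the scaled inverse of [8] to passive equalizers.

**Lemma 1.** Under Assumption 1, $\gamma_0^2=\varphi(\delta_0)$, $\gamma_L^2\le\varphi(\delta_L)$ and $\nu^2=\varphi(\delta_{\rm fr})$.

*Proof.* If $\delta_L=0$, the choice $H_{11}=0$ gives the upper bound. Otherwise, take $K$ from Leech's theorem with $\delta=\delta_L$, and put $H_{11}=tK$, where $t$ is optimal in (6). Then $F=tI$ and $P_e\le\varphi(\delta_L)I$.

To obtain rational equalizers, replace $K$ by its Fejér means. These are polynomials of no larger norm. Their products with $G_{11}$ converge uniformly to $\zeta^LI$, because $G_{11}$ is continuous. Hence $\gamma_L^2\le\varphi(\delta_L)$.

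Conversely, let $L=0$ and suppose that $H_{11}$ achieves the error $1+\varsigma-c$ with $c>0$. By (4), $F+F^\dagger\ge(c/\varsigma)I$ on the circle, and hence in the disk. Thus $K=F^{-1}H_{11}$ is a stable left inverse of $G_{11}$, and $\delta:=1/\|K\|_\infty\le\delta_0$.

Choose a point of the circle and a unit vector $v$ with $\|K^\dagger v\|=1/\delta$. Choose $t>0$ so that $e=t(F^\dagger)^{-1}v$ is a unit vector. Then $\|F^\dagger e\|=t$ and $\|H_{11}^\dagger e\|=t/\delta\le1$. Equation (4) gives $e^\dagger P_ee\ge\varphi(\delta)\ge\varphi(\delta_0)$.

The same two arguments, applied to constant matrices at each $\zeta$, give the formula for $\nu^2$. $\square$

## 3 An auxiliary problem for a free channel

Fix $\mu>0$ and $0<\alpha<\beta<1$, and put $r=\beta-\alpha$. This section analyzes the system that will turn out to be the limit of (3). See [11] for the terminology of free probability.

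Let $(\mathcal N,\tau)$ be the free product of copies $\mathcal A_0,\mathcal A_1,\dots$ of $\mathbf C^4$, whose minimal projections have traces $(\mu,\alpha,r,1-\beta)/(1+\mu)$. In $\mathcal A_j$, denote the first, second and fourth of these projections by $P_x^j,P_u^j,P_d^j$. Put $P_w^j=I-P_x^j-P_u^j$ and $P_y^j=I-P_x^j-P_d^j$. Let $\mathcal H=L^2(\mathcal N,\tau)$.

An input of the *free channel* is a finitely supported sequence $u_j\in P_u^{j+1}\mathcal H$. Starting from $x_j=0$ for large $j$, define

$$\xi_j=x_{j+1}+u_j,\qquad x_j=P_x^j\xi_j,\quad y_j=P_y^j\xi_j,\quad d_j=P_d^j\xi_j.\tag{8}$$

Both decompositions $\xi_j=x_{j+1}+u_j=x_j+y_j+d_j$ are orthogonal, so

$$\|u\|^2=\|y\|^2+\|d\|^2+\|x_0\|^2.\tag{9}$$

The auxiliary problem is to compute $\delta_*=\inf_{u\ne0}\|y\|/\|u\|$.

For $0<h<\mu$ and $b>\ell\ge0$, define

$$R(h)=\frac{1+\alpha/h}{1+(1-\alpha)/(\mu-h)},\qquad f_\ell(b)=\frac{\beta}{1+b}-\alpha-\frac{(1-\beta)\ell}{b-\ell}.$$

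The function $R$ is decreasing, and $R(\alpha\mu)=1$. The function $f_0$ decreases from $r$ and vanishes at $\bar b=r/\alpha$.

**Definition 2.** A number $\ell>0$ is *admissible* if, for some $b_0>\ell$, the recursion

$$h_0=-\frac{\mu\ell}{b_0-\ell},\qquad h_{j+1}=\min\{h_j+f_\ell(b_j),\,\alpha\mu\},\qquad b_{j+1}=b_jR(h_{j+1})\tag{10}$$

satisfies $h_1>0$ and $f_\ell(b_j)\ge0$ for all $j\ge0$. The supremum of the admissible numbers is denoted $\ell_*$.

Along such a trajectory, $h_j$ and $b_j$ are nondecreasing and $b_j\le\bar b$.

**Theorem 1.** It holds that $0<\ell_*<\infty$ and $\delta_*^2=\ell_*/(1+\ell_*)$.

The proof uses scalar multipliers $a_j,b_j$, $j\ge0$. We write

$$p_j=\frac{1+\mu}{a_{j+1}+b_j},\qquad q_j=\frac{\mu}{a_j+b_j}.$$

The next lemma is a dissipation inequality. Its proof follows the Fock space method used for norms of free operators, as in [12].

**Lemma 2.** Let $\ell,\lambda_j\ge0$, $a_{j+1}>\lambda_j$, $b_j>\ell$ and $a_0+b_0>0$. Suppose that for all $j\ge0$,

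$$p_j\ge q_{j+1}+\frac{\alpha}{a_{j+1}-\lambda_j},\tag{11}$$

$$p_j\ge q_j+\frac{\beta}{b_j+1}+\frac{1-\beta}{b_j-\ell}.\tag{12}$$

Then every trajectory of (8) satisfies

$$a_0\|x_0\|^2+\|y\|^2-\ell\|d\|^2-\sum_j\lambda_j\|u_j\|^2\ge0.$$

*Proof.* Let $E_j$ project onto the closed span of $1$ and the reduced words whose first letter lies in some $\mathcal A_i$ with $i\le j$. Put $E_j^\perp=I-E_j$. A projection $P\in\mathcal A_j$, compressed to the range of $E_{j-1}+E_j^\perp$, equals $\tau(P)$ times the identity. Hence

$$\|E_{j-1}v\|^2+\|E_j^\perp v\|^2\le\tau(P)\|v\|^2,\qquad v\in P\mathcal H.\tag{13}$$

Write

$$\|\xi_j\|^2=\|E_j(x_{j+1}+u_j)\|^2+\|E_j^\perp(x_j+y_j+d_j)\|^2.$$

Apply $\|\sum v_i\|^2\le(\sum c_i)\sum\|v_i\|^2/c_i$ to the two terms. Use as weights the summands on the right of (11) and (12), respectively. Then apply (13) to $u_j,y_j,d_j$. This gives

$$\begin{aligned}(a_{j+1}+b_j)\|\xi_j\|^2\le{}&(1+\mu)\Big(\frac{\|E_jx_{j+1}\|^2}{q_{j+1}}+\frac{\|E_j^\perp x_j\|^2}{q_j}\Big)+(a_{j+1}-\lambda_j)\|u_j\|^2\\&+(b_j+1)\|y_j\|^2+(b_j-\ell)\|d_j\|^2.\end{aligned}$$

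The left side equals

$$a_{j+1}(\|x_{j+1}\|^2+\|u_j\|^2)+b_j(\|x_j\|^2+\|y_j\|^2+\|d_j\|^2).$$

Now sum over $j$. By (13), the terms on the right containing a given $x_j$ total at most $(a_j+b_j)\|x_j\|^2$. Cancelling common terms proves the claim. $\square$

To connect the multipliers with (10), put $h_j=a_jq_j$, or equivalently $a_j=b_jh_j/(\mu-h_j)$. Suppose that $\lambda_j=0$. Equality in (11) means

$$\frac{a_{j+1}}{a_{j+1}+b_j}=\frac{h_{j+1}+\alpha}{1+\mu},\qquad\text{equivalently}\qquad b_{j+1}=b_jR(h_{j+1}).\tag{14}$$

In that case $b_jp_j=1+\mu-\alpha-h_{j+1}$, while $b_jq_j=\mu-h_j$. Multiplying (12) by $b_j$ therefore turns it into

$$h_{j+1}\le h_j+f_\ell(b_j).\tag{15}$$

Equality in (12) corresponds to equality in (15). Also, $a_0=-\ell$ corresponds to the initial value $h_0$ in (10).

For the converse of Lemma 2 we use the subordination theorem [11,13]. Let $Z,Y$ be self-adjoint elements of two free subalgebras, with conditional expectations $\mathsf E_1,\mathsf E_2$. The theorem provides scalars $\omega_1(s),\omega_2(s)$, for $\operatorname{Im}s>0$, such that

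$$\mathsf E_1(s-Z-Y)^{-1}=(\omega_1-Z)^{-1},\qquad\mathsf E_2(s-Z-Y)^{-1}=(\omega_2-Y)^{-1},$$

and $\tau((s-Z-Y)^{-1})=1/(\omega_1+\omega_2-s)$.

Suppose that $Z+Y$ is positive and invertible. As $s\to0$, the two conditional expectations converge in norm to negative invertible operators. Hence $\omega_1,\omega_2$ have real limits $-a,-b$, and

$$\mathsf E_1(Z+Y)^{-1}=(Z+a)^{-1},\quad\mathsf E_2(Z+Y)^{-1}=(Y+b)^{-1},\quad\tau((Z+Y)^{-1})=\frac1{a+b}.\tag{16}$$

Here $Z+a$ and $Y+b$ are positive and invertible.

*Proof of Theorem 1.*

*Step 1: $0<\ell_*<\infty$.* An admissible $\ell$ satisfies $\ell<b_0\le\bar b$. For existence, take $b_0=\ell(1+2(1+\mu)/r)$. As long as $f_0(b_j)\ge3r/4$, we have $h_1\ge\min\{r/4,\alpha\mu\}$ and $f_\ell(b_j)\ge r/4$.

Thus $h_j$ reaches $\alpha\mu$ in a bounded number of steps, during which $b_j$ grows by a bounded factor. Both bounds are independent of $\ell$, and afterwards the recursion is constant. So all sufficiently small $\ell$ are admissible.

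*Step 2: sufficiency.* If $\ell$ is admissible, then (10) satisfies (14) and (15). Lemma 2, with $\lambda_j=0$ and $a_0=-\ell$, together with (9) gives $(1+\ell)\|y\|^2\ge\ell\|u\|^2$.

It remains to show that every $\ell>0$ with $\ell/(1+\ell)<\delta_*^2$ is admissible. Fix such an $\ell$.

*Step 3: a penalized problem.* Consider (8) for $0\le j<T$. Allow an arbitrary $x_T\in P_x^T\mathcal H$ and additional inputs $w_j\in P_w^{j+1}\mathcal H$, so that $\xi_j=x_{j+1}+u_j+w_j$. Define

$$\mathcal Q=T\|x_T\|^2+\sum_{j<T}\big(T\|w_j\|^2+\|y_j\|^2-\ell\|d_j\|^2\big)-\ell\|x_0\|^2.$$

By (9), this form is positive definite on the subspace $x_T=0$, $w=0$, uniformly in $T$. Without the penalty terms its norm is at most $1+\ell$. Hence there is an $\varepsilon>0$ such that, for all large $T$,

$$\mathcal Q\ge\varepsilon(\|x_T\|^2+\|u\|^2+\|w\|^2)\ge\varepsilon\|\xi_j\|^2.$$

Trajectories are parameterized freely and isometrically by $x_j$, the earlier outputs $(y_i,d_i)_{i\ge j}$, and the later inputs $(u_i,w_i)_{i<j}$. For fixed $x_j$, minimize the earlier and later parts of $\mathcal Q$ separately. The minima are $\langle x_j,X_j^-x_j\rangle$ and $\langle x_j,X_j^+x_j\rangle$, respectively.

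These operators are Schur complements with uniformly positive pivots. Therefore

$$X_j^-\in P_x^j\mathcal N_{\ge j}P_x^j,\qquad X_j^+\in P_x^j\mathcal N_{\le j}P_x^j,$$

where $\mathcal N_{\ge j}$ and $\mathcal N_{\le j}$ are generated by the corresponding $\mathcal A_i$. In particular, $X_0^+=-\ell P_x^0$.

The minimum of $\mathcal Q$ for fixed $\xi_j$ is $\langle\xi_j,(Z_j+Y_j)\xi_j\rangle$, where

$$Z_j=X_{j+1}^-+TP_w^{j+1}\in\mathcal N_{\ge j+1},\qquad Y_j=X_j^++P_y^j-\ell P_d^j\in\mathcal N_{\le j}.$$

These two algebras are free, and $S_j=(Z_j+Y_j)^{-1}$ satisfies $0<S_j\le1/\varepsilon$. Let $a_{j+1},b_j$ be the constants in (16) for $Z_j,Y_j$, and put $a_0=-\ell$.

*Step 4: the multiplier equations.* Compressing (16) by $P_u^{j+1}$ and $P_d^j$ gives $a_{j+1}\ge\varepsilon$ and $b_j\ge\ell+\varepsilon$.

A trajectory whose only nonzero input is $u_j$ has $\mathcal Q\le\|u_j\|^2$. Hence the compression of $Z_j+Y_j$ by $P_u^{j+1}$ is at most the identity, and that of $S_j$ is at least the identity. It follows that $\tau(S_j)\ge\alpha/(1+\mu)$, that is, $a_{j+1}+b_j\le(1+\mu)/\alpha$.

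We claim that

$$(1+\mu)\tau(P_x^jS_j)=(1+\mu)\tau(P_x^jS_{j-1})=q_j,\qquad1\le j<T.\tag{17}$$

Both $S_j$ and $S_{j-1}$ compress to $(X_j^-+X_j^+)^{-1}$, because $X_j^-+X_j^+$ represents the minimum of $\mathcal Q$ for fixed $x_j$. Let $\tau'$ be the normalized trace on $P_x^j\mathcal NP_x^j$. Then (16) gives

$$\tau'((X_j^-+X_j^+)^{-1})=\tau'((X_j^-+a_j)^{-1})=\tau'((X_j^++b_j)^{-1}).$$

The algebras $\mathcal N_{\ge j}$ and $\mathcal N_{\le j}$ are free with amalgamation over $\mathcal A_j$. Since $P_x^j$ is minimal in $\mathcal A_j$, the conditional expectation onto $\mathcal A_j$ acts on the corner as $\tau'(\cdot)P_x^j$. Hence $X_j^-$ and $X_j^+$ are free with respect to $\tau'$.

Applying (16) to this pair produces constants $a',b'$ with the same trace identities, and with common value $1/(a'+b')$. The function $a\mapsto\tau'((X+a)^{-1})$ is strictly decreasing where $X+a$ is positive and invertible. So $a'=a_j$ and $b'=b_j$, which proves (17). The identity $(1+\mu)\tau(P_x^0S_0)=q_0$ follows directly from $X_0^+=-\ell P_x^0$.

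Now expand $p_j=(1+\mu)\tau(S_j)$ along the two resolutions of the identity. For $j\le T-2$, equations (16) and (17) give

$$p_j=q_{j+1}+\frac{\alpha}{a_{j+1}}+\frac{1-\alpha}{a_{j+1}+T}=q_j+\frac{\beta}{b_j+1}+\frac{1-\beta}{b_j-\ell}.$$

The bounds on the multipliers are independent of $T$. A diagonal subsequence as $T\to\infty$ thus yields infinite sequences with equality in (11) and (12), where $\lambda_j=0$.

*Step 5: admissibility.* The limiting sequences satisfy (14), equality in (15), and $h_j>0$ for $j\ge1$. In particular, $f_\ell(b_0)=h_1-h_0>0$. The set $\{b>\ell:f_\ell(b)\ge0\}$ is a compact interval, because $(1+b)(b-\ell)f_\ell(b)$ is a concave quadratic that is negative at $b=\ell$.

Let $J\le\infty$ be the first index with $h_J\ge\alpha\mu$. The $b_j$ increase for $j<J$. Suppose that $f_\ell(b_j)<0$ for some $j<J$. Then $b_j$ lies to the right of the interval, so $\sup_{b\ge b_j}f_\ell(b)<0$. By induction, $b_i$ increases and $h_i$ falls by at least a fixed amount at every later step. This contradicts $h_i>0$.

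Hence $f_\ell(b_j)\ge0$ for $j<J$. The recursion (10) reproduces these sequences before index $J$ and is constant from then on, with $b=b_{J-1}$. So $\ell$ is admissible. $\square$

## 4 Equalization of random channels

### 4.1 The optimal error and the semidefinite bound

**Assumption 2.** The channel is a random passive channel, and $N\to\infty$ with $m/N\to\mu\in(0,\infty)$, $n/N\to\alpha$ and $n_y/N\to\beta$, where $0<\alpha<\beta<1$.

Limits of random quantities are understood in probability. Define

$$\varrho(t)=\frac{\beta-\alpha}{\sqrt{\beta(1+t-\alpha)}+\sqrt{\alpha(1+t-\beta)}},\qquad t\ge0.$$

In particular, $\varrho(0)=\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}$.

**Lemma 3.** Let Assumption 2 hold. For fixed $L$ and $\lambda\ge0$,

$$\inf_{\|u\|=1}\Big(\|\mathscr Tu\|^2-\lambda\sum_{j\ge L}\|u_j\|^2\Big)\tag{18}$$

converges to the corresponding infimum for the free channel. Moreover, $\delta_{\rm fr}\to\varrho(0)$ and $\delta_*\le\varrho(\mu)$.

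*Proof.* By Collins and Male [14, Theorem 1.4], $U$ and the coordinate projections converge strongly to a Haar unitary $\mathsf u$ and a copy of $\mathcal A_0$ free from it. That is, normalized traces and operator norms of all $*$-polynomials converge. Norm convergence extends to fixed matrices of such polynomials [15, Proposition 7.3].

The algebras $\mathcal A_j=\mathsf u^j\mathcal A_0\mathsf u^{-j}$ are free. The limit of $M_k$ is $\mathsf m_k=P_y^0\mathsf u(P_x^0\mathsf u)^kP_u^0$, and

$$\mathsf u^j\mathsf m_k\mathsf u^{-(j+k+1)}=P_y^jP_x^{j+1}\cdots P_x^{j+k}P_u^{j+k+1}.\tag{19}$$

The right side is the map $u_{j+k}\mapsto y_j$ in (8). Let $e_{N,T}$ be the infimum (18) restricted to inputs supported in $j<T$. For fixed $T$, it therefore converges to its counterpart for the free channel.

We now remove the restriction on the support. The spectral radius of $P_x^0\mathsf u$ is $\tau(P_x^0)^{1/2}<1$ [16]. So, for some fixed $k_0$, we have $\|A^{k_0}\|\le1/2$ with probability tending to one. On this event, $\|M_k\|$ decays exponentially, uniformly in $N$. The blocks $Q_{ij}$ of the operator $Q$ of the form in (18) then decay exponentially in $|i-j|$.

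For $k\in\mathbf Z$, let $\chi_k$ restrict an input to $k\le j<k+T$. The operator $T^{-1}\sum_k\chi_kQ\chi_k$ has blocks $(1-|i-j|/T)_+Q_{ij}$. It differs from $Q$ in norm by at most $c/T$, with $c$ independent of $N$.

An input supported in a window with $k>L$ can be shifted to the window with $k=L$ without increasing the form. Hence (18) lies between $e_{N,T+L}-c/T$ and $e_{N,T+L}$. Letting $N\to\infty$ and then $T\to\infty$ proves the first claim.

For fixed $|\zeta|=1$, the unitary matrix $G(\zeta)$ has a left-invariant law, so it is Haar distributed. By strong convergence and the known spectrum of two free projections [17], the least singular value of its corner $G_{11}(\zeta)$ tends to $\varrho(0)$. The decay of $M_k$ makes $G_{11}$ uniformly Lipschitz on the circle, so $\delta_{\rm fr}\to\varrho(0)$.

Finally, $\delta_0$ is at most the least singular value of $D_{11}$. This is a corner of $U$, so that singular value tends to $\varrho(\mu)$. $\square$

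**Theorem 2.** Under Assumptions 1 and 2,

$$\gamma_0^2\to\varphi(\delta_*),\qquad\nu^2\to\varphi(\varrho(0)),$$

where $\delta_*^2=\ell_*/(1+\ell_*)$ and $\ell_*$ is given by Definition 2. For every $\mu>0$,

$$\varphi(\varrho(0))<\varphi(\delta_*)<2+\sigma_u^2.$$

*Proof.* Lemma 3 with $\lambda=0$ gives $\delta_0\to\delta_*$. Apply Lemma 1 and Theorem 1, and use $0<\delta_*\le\varrho(\mu)<\varrho(0)$. $\square$

### 4.2 The power law

Define

$$\theta=\frac{\beta}{r},\qquad\psi(x)=\frac{x\,\Gamma(\theta-x)}{\Gamma(1-x)},\qquad C_0=r\,\theta^{-\theta}(1-\alpha)^{-(1-\alpha)/r},\qquad C=C_0\max_{0<x<1}\psi(x).$$

The maximum exists because $\theta>1$, so that $\psi$ vanishes at both endpoints.

**Theorem 3.** For fixed $0<\alpha<\beta<1$,

$$\lim_{\mu\to\infty}\mu^\theta\delta_*^2=C.$$

Consequently, under Assumptions 1 and 2, relation (2) holds if $\sigma_w>0$. If $\sigma_w=0$, its right side is replaced by $2(1+\sigma_u^2)\sqrt C\,\mu^{-\theta/2}$.

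*Proof.* By Theorems 1 and 2 and relation (7), it suffices to show that $\mu^\theta\ell_*\to C$. We solve the first $k$ steps of (10) asymptotically, and control the remaining steps by an almost conserved quantity. Below, $o(1)$ denotes a term that vanishes when first $\mu\to\infty$ and then $k\to\infty$.

Put

$$V(b)=r\log b-\beta\log(1+b),\qquad W(h)=\int_h^{\alpha\mu}\log R(s)\,ds.$$

Since $dV/d\log b=f_0(b)$, the function $V$ is concave in $\log b$. Its maximum is

$$V(\bar b)=r\log r+\alpha\log\alpha-\beta\log\beta.$$

For $|h-rk|\le2r$, integrating the logarithms of the numerator and denominator of $R$ gives

$$W(h)=\alpha\log\frac{\alpha\mu}{rk}+(1-\alpha)\log(1-\alpha)+o(1).$$

Write $h_0=-rx$, so that $b_0=\ell(1+\mu/(rx))$. Since $f_\ell<r$, the condition $h_1>0$ forces $0<x<1$. Using $\alpha/r=\theta-1$, we have, uniformly in $x$,

$$\prod_{j=1}^kR(r(j-x))=(1+o(1))\prod_{j=1}^k\frac{j-x+\theta-1}{j-x}=(1+o(1))\frac{x\,k^{\theta-1}}{\psi(x)}.\tag{20}$$

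Set $\hat b_k=\ell\mu k^{\theta-1}/(r\psi(x))$. The expressions for $V(\bar b)$ and $W$ yield

$$r\log\hat b_k+W(h)-V(\bar b)=r\log\frac{\ell\mu^\theta}{C_0\psi(x)}+o(1),\qquad|h-rk|\le2r.\tag{21}$$

*Upper bound.* Let $\ell$ be admissible. For $j\ge1$, monotonicity of $R$ and concavity of $V$ give

$$W(h_j)-W(h_{j+1})\le(h_{j+1}-h_j)\log R(h_j)\le f_0(b_j)\log\frac{b_j}{b_{j-1}}\le V(b_j)-V(b_{j-1}).$$

So $V(b_j)+W(h_{j+1})$ is nondecreasing. The $b_j$ are nondecreasing and bounded, which forces $R(h_j)\to1$ and $W(h_j)\to0$. Also $h_j\le r(j-x)$. Therefore

$$V(b_k)+W(r(k+1))\le V(b_k)+W(h_{k+1})\le V(\bar b).\tag{22}$$

For fixed $k$, $W(r(k+1))\to\infty$ as $\mu\to\infty$. Since $b_k\le\bar b$, it follows that $b_k\to0$, uniformly over admissible $\ell$. Hence $V(b_k)=r\log b_k+o(1)$.

The bound $h_j\le r(j-x)$ and (20) give $b_k\ge(1+o(1))\hat b_k$. Substituting into (22) and using (21), we get $\ell\mu^\theta\le(1+o(1))C_0\psi(x)$. Thus $\limsup\mu^\theta\ell_*\le C$.

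*Lower bound.* Let $x$ maximize $\psi$, and take $\ell=c\mu^{-\theta}$ with $0<c<C$. For $b\ge b_0$,

$$f_\ell(b)\ge\tilde f(b):=f_0(b)-r/\mu.$$

Put $\tilde V(b)=V(b)-(r/\mu)\log b$. It is concave in $\log b$ and is maximal at the zero $\tilde b$ of $\tilde f$. As $\mu\to\infty$, we have $\tilde b\to\bar b$ and $\tilde V(\tilde b)\to V(\bar b)$.

Since $\theta>1$, $b_0\to0$. By induction, $b_j\to0$, $f_\ell(b_j)\to r$ and $h_j\to r(j-x)$ for each fixed $j$. Thus $b_k=(1+o(1))\hat b_k$ and $\mu^{-1}\log b_k\to0$. By (21), we can fix $k$ so that, for all large $\mu$, the inequalities

$$h_j<\alpha\mu,\qquad b_j<\tilde b,\qquad\tilde V(b_j)+W(h_j)<\tilde V(\tilde b)\tag{23}$$

hold at $j=k$.

Suppose that (23) holds at some $j\ge k$. Then $f_\ell(b_j)>0$. If $h_{j+1}=\alpha\mu$, the recursion is constant from then on. Otherwise $h_{j+1}-h_j\ge\tilde f(b_j)$, and every $b\in[b_j,b_{j+1}]$ satisfies

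$$\tilde V(b)-\tilde V(b_j)\le\tilde f(b_j)\log R(h_{j+1})\le W(h_j)-W(h_{j+1}).$$

Hence $\tilde V(b)+W(h_{j+1})<\tilde V(\tilde b)$ on this interval. Since $W\ge0$, the interval cannot contain $\tilde b$. So (23) holds at $j+1$.

It follows that $\ell$ is admissible for all large $\mu$, and $\liminf\mu^\theta\ell_*\ge C$. $\square$

**Remark 1.** The bound $\delta_*\le\varrho(\mu)$ accounts for the latest input being still stored in the cavities, and gives only the order $\mu^{-1}$ for $\delta_*^2$. The additional factor $\mu^{-\alpha/r}$ comes from the product (20), which involves the earlier inputs.

**Remark 2.** The exponent does not require equal environment intensities. The matrix $P_e$ is monotone in $\Sigma_w$. So if $\Sigma_u=\sigma_u^2I$ and the spectrum of $\Sigma_w$ stays in a fixed compact subset of $(0,\infty)$, the improvement lies between two quantities that each obey (2).

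### 4.3 Closing the gap by a delay

Define $\eta\in(\alpha,\beta)$ and four further constants by

$$\frac{\eta}{1-\eta}=\sqrt{\frac{\alpha\beta}{(1-\alpha)(1-\beta)}},\qquad a_*=\frac{\beta-\eta}{1-\eta},\qquad b_*=\frac{\beta-\eta}{\eta},\qquad b^\sharp=\frac{1-\alpha}{\alpha}a_*,\qquad c_*=\frac{\eta}{f_0(b^\sharp)}.$$

Since $\eta>\alpha$, we have $b^\sharp<\bar b$, so $0<c_*<\infty$.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix an integer $L\ge0$.

(i) If $L\ge c_*\mu$, then $\gamma_L^2-\nu^2\to0$.

(ii) For every $\varepsilon>0$, with probability tending to one,

$$2+\sigma_u^2-\gamma_L^2\le2\varsigma\sqrt{\frac{\beta(L+1)}{1+\mu}}+\varepsilon.$$

Hence the least delay that closes the limiting gap is of exact order $\mu$ as $\mu\to\infty$.

*Proof.* (i) We construct multipliers for Lemma 2 with $\ell=0$. Direct substitution gives $\varrho(0)^2=a_*(1-\alpha/\eta)$ and

$$\frac1{a_*+b_*}=\frac{\alpha}{a_*-\varrho(0)^2}=\frac{\beta}{b_*+1}+\frac{1-\beta}{b_*}.$$

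So $a_j=a_*$, $b_j=b_*$ and $\lambda_j=\varrho(0)^2$ satisfy (11) and (12) for all $j\ge L_0$, where $L_0$ will be specified shortly. These values correspond to $h_j=\mu\eta$.

For $j<L_0$, put $\lambda_j=0$ and solve (14) and equality in (15) downwards:

$$b_j=b_{j+1}/R(h_{j+1}),\qquad h_j=h_{j+1}-f_0(b_j).$$

We claim that $b_j\le b^\sharp$ as long as $h_{j+1}>0$.

Suppose that $h_{j+1}\ge\alpha\mu$, $a_{j+1}\le a_*$ and $b_{j+1}\ge b_*$, as holds initially. Then $b_j\ge b_*$. By (14), $s=a_{j+1}/(a_{j+1}+b_j)$ is at least $\alpha$, so $b_j\le b^\sharp$. Since $a_*<1$,

$$s(1+b_j)\le\frac{a_*(1+b_j)}{a_*+b_j}\le\frac{a_*(1+b_*)}{a_*+b_*}=\beta.$$

Thus $h_j=(1+\mu)s-\beta/(1+b_j)\le\mu s$, which means that $a_j\le a_{j+1}\le a_*$. This induction continues until $h$ falls below $\alpha\mu$. After that, $b$ decreases at every downward step. The claim follows.

Each downward step therefore lowers $h$ by at least $f_0(b^\sharp)$. Let $L_0\le\lceil c_*\mu\rceil\le L$ be the number of steps after which $h$ first becomes nonpositive. Then $a_0\le0$ and $a_0+b_0>0$. Lemma 2 gives

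$$\|y\|^2\ge\varrho(0)^2\sum_{j\ge L}\|u_j\|^2.$$

Take a convex combination with $\|y\|^2\ge\delta_*^2\|u\|^2$. It shows that the free counterpart of (18) is strictly positive whenever $0\le\lambda<\varrho(0)^2$. By Lemma 3, $\delta_L^2\ge\lambda$ with probability tending to one. Since $\nu^2\le\gamma_L^2\le\varphi(\delta_L)$, part (i) follows.

(ii) Suppose that $H_{11}=\sum_kH^{(k)}\zeta^k$ achieves the error $1+\varsigma-c$. By (4), $cI\le\varsigma(F+F^\dagger)$. Average over the circle and take normalized traces. The Cauchy–Schwarz inequality and $\|H_{11}\|_\infty\le1$ give

$$c\le\frac{2\varsigma}{n}\Big|\sum_{k\le L}\operatorname{tr}H^{(L-k)}M_k\Big|\le2\varsigma\Big(\frac1n\sum_{k\le L}\operatorname{tr}M_k^\dagger M_k\Big)^{1/2}.$$

By (19) and freeness, $n^{-1}\operatorname{tr}M_k^\dagger M_k\to\beta\mu^k/(1+\mu)^{k+1}\le\beta/(1+\mu)$. This proves (ii).

The last assertion follows because $2+\sigma_u^2-\varphi(\varrho(0))$ is positive and independent of $\mu$. $\square$

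### 4.4 Square channels

The exponent $\theta$ diverges as $\beta$ approaches $\alpha$. For $n_y=n$ there is an exact result at every finite size.

**Theorem 5.** Let Assumption 1 hold, and consider a random passive channel with $n_y=n$ and $m,n,n_d\ge1$. Then $\nu^2<2+\sigma_u^2$ almost surely, whereas

$$\Pr(\gamma_0^2<2+\sigma_u^2)=\prod_{k=1}^m\Pr\big(\mathsf B_{k,n_d}<\mathsf B'_{m+1-k,n}\big).$$

Here $\mathsf B,\mathsf B'$ are independent beta variables with the indicated parameters. For $n=n_d=1$, this probability is $m!/(m+1)^m$.

*Proof.* Almost surely $D_{11}$ is invertible. With $A^\times=A-B_1D_{11}^{-1}C_1$,

$$\det G_{11}(\zeta)=\det D_{11}\,\frac{\det(I-\zeta A^\times)}{\det(I-\zeta A)}.$$

By Lemma 1 and Leech's theorem, $\gamma_0^2<2+\sigma_u^2$ exactly when all eigenvalues of $A^\times$ lie in the open unit disk. Likewise, $\nu^2<2+\sigma_u^2$ exactly when none lies on the circle.

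Let the columns of $V_1$ be a uniformly chosen orthonormal basis of $\ker[C_1\ D_{11}]$. Put

$$V_2=\begin{bmatrix}A&B_1\\C_2&D_{21}\end{bmatrix}V_1.$$

This is also an isometry. The law of $(V_1,V_2)$ is invariant under separate left multiplications by unitary matrices. Hence $V_1,V_2$ are independent Haar isometries, of sizes $(m+n)\times m$ and $(m+n_d)\times m$. Their top $m\times m$ blocks $T_1,T_2$ satisfy $A^\times=T_2T_1^{-1}$.

By [18, Theorem 3], the eigenvalues of such a quotient have joint law proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i\varpi(dz_i)$. Here $\varpi$ is the image, under $(t_1,t_2)\mapsto t_2/t_1$, of the measure on the unit bidisk with density

$$|t_1|^{2(m-1)}(1-|t_1|^2)^{n-1}(1-|t_2|^2)^{n_d-1}.$$

This measure gives no mass to the circle. It is rotation invariant, so expanding the Vandermonde determinant shows that the required probability is

$$\prod_{k=1}^m\frac{\int_{|z|<1}|z|^{2(k-1)}\varpi(dz)}{\int|z|^{2(k-1)}\varpi(dz)}.$$

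In the $k$th factor, $|t_2|^2$ and $|t_1|^2$ have the stated beta laws. For $n=n_d=1$, that factor equals $(m+1-k)/(m+1)$. $\square$

## 5 Illustrative example

Take $\sigma_u^2=0.1$ and $\sigma_w^2=0.2$, as in the low noise example of [3]. The trivial equalizer has error $2.1$. We compare two families of random channels in the many-port limit. Both have $\varrho(0)=\sin(\pi/12)$, so the semidefinite bound tends to approximately $1.724$ in both.

| | $\alpha=1/4,\ \beta=1/2$ | $\alpha=1/2,\ \beta=3/4$ |
|---|---|---|
| Exponent $\theta$ | $2$ | $3$ |
| $\psi(x)$ | $x(1-x)$ | $x(1-x)(2-x)$ |
| Constant $C$ | $1/27$ | $2/(81\sqrt3)$ |
| Improvement allowed by the semidefinite bound | $0.376$ | $0.376$ |
| Optimal improvement without delay, as $\mu\to\infty$ | $0.224\,\mu^{-2}$ | $0.086\,\mu^{-3}$ |
| Sufficient delay $c_*\mu$ | $6.54\,\mu$ | $9.13\,\mu$ |

The decimal entries are approximate. The semidefinite bound does not distinguish the two families, although their optimal improvements decay with different powers of the memory. With the indicated delays, both attain the bound in the limit.

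## 6 Conclusions

For large random passive channels with uniform intensities and $0<\alpha<\beta<1$, we have determined the limiting optimal error of coherent passive equalization. A gap to the semidefinite bound is present for every positive memory ratio $\mu$. It is caused by causality, so no improvement of the synthesis method can remove it without a delay. At positive environment intensity, the benefit of equalization decays as $\mu^{-\beta/(\beta-\alpha)}$. A delay of order $\mu$ restores the full benefit permitted by the bound.

The power law is proved with $N\to\infty$ taken before $\mu\to\infty$. We have not shown that the same exponent governs channels with a fixed number of ports and $m\to\infty$. That case, rates of convergence in $N$, and unequal signal intensities remain open.

## References

[1] V. Ugrinovskii and M. R. James, "Coherent equalization of linear quantum systems," arXiv:2211.06003.

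[2] V. Ugrinovskii and M. R. James, "Design of coherent passive quantum equalizers using robust control theory," arXiv:2308.15805.

[3] V. Ugrinovskii and S. Xiao, "A two-disk approach to the synthesis of coherent passive equalizers for linear quantum systems," arXiv:2502.01332.

[4] R. Dar, M. Feder, and M. Shtaif, "The Jacobi MIMO channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] M. Popławska and M. Jarzyna, "Capacity of multimode quantum Gaussian channels," arXiv:2605.19749.

[6] E. Culf and V. V. Albert, "Quantum Telatar formula: fading quantum capacity of Haar-random multimode attenuators," arXiv:2611.14822.

[7] P. W. Brouwer and M. Büttiker, "Charge-relaxation and dwell time in the fluctuating admittance of a chaotic cavity," *Europhys. Lett.*, vol. 37, 1997.

[8] B. Hassibi, A. T. Erdogan, and T. Kailath, "MIMO linear equalization with an $H^\infty$ criterion," *IEEE Trans. Signal Process.*, vol. 54, 2006.

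[9] L. Mirkin, "On the $H^\infty$ fixed-lag smoothing: how to exploit the information preview," *Automatica*, vol. 39, 2003.

[10] R. B. Leech, "Factorization of analytic functions and operator inequalities," *Integral Equations Operator Theory*, vol. 78, 2014.

[11] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.

[12] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[13] P. Biane, "Processes with free increments," *Math. Z.*, vol. 227, 1998.

[14] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

[15] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Related Fields*, vol. 154, 2012.

[16] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.*, vol. 176, 2000.

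[17] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Related Fields*, vol. 133, 2005.

[18] K. Adhikari, N. K. Reddy, T. R. Reddy, and K. Saha, "Determinantal point processes in the plane from products of random matrices," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 52, 2016; arXiv:1308.6817.
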